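\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\vv}{\mathsf{v}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Undecidable upper tails of subgraph counts in oriented random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Orient the edges of the Erd\H{o}s--R\'enyi graph $G(n,2p)$ at random. Let $H$ be a connected oriented graph of maximum degree $\Delta\ge2$, and let $n^{-1/\Delta}\ll p\ll1$. We show that the number of copies of $H$ reaches $1+\delta$ times its mean with probability $\exp(-(c(H,\delta)+o(1))n^2p^\Delta\log(1/p))$, where $c(H,\delta)$ solves a variational problem. Without orientations, the analogous constant is an explicit piecewise algebraic function of $\delta$. Our main result is that with orientations it is universal: the maximum of any rational linear combination of subgraph densities over bipartite graph limits is encoded exactly in $c(H,\cdot)$ for a single $H$. It follows that there is a fixed $H$ for which no algorithm decides, given rationals $\delta$ and $\theta$, whether $c(H,\delta)=\theta$. For the same $H$, the rate has infinitely many first-order phase transitions in a bounded interval. For another $H$, the rate is transcendental at every large algebraic $\delta$, and no hub with finitely many blocks is optimal.
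\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{The upper tail problem}

How unlikely is it that a random graph contains $1+\delta$ times the expected number of copies of a fixed graph $H$? Since the work of Chatterjee and Varadhan \cite{CV} and of Chatterjee and Dembo \cite{CD}, the standard plan has been to express the logarithm of this probability through an optimization problem, and then to find the optimum.

For the sparse graph $G(n,p)$ the plan has succeeded. Let $H$ be connected with maximum degree $\Delta\ge2$, and let $n^{-1/\Delta}\ll p\ll1$. Lubetzky and Zhao \cite{LZ} found the optimum for cliques, and Bhattacharya, Ganguly, Lubetzky, and Zhao \cite{BGLZ} found it for all $H$. It is asymptotic to a constant times $n^2p^\Delta\log(1/p)$. For irregular $H$ the constant is the positive root $\theta$ of
\begin{equation}\label{eq:undirected}
    \sum_{S}\theta^{|S|}=1+\delta,
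\end{equation}
where $S$ runs over the independent sets of vertices of degree $\Delta$. For regular $H$ it is the smaller of this root and $\frac12\delta^{2/\vv(H)}$. The two values correspond to planting a hub and planting a clique.

The reduction to the optimization problem now covers this whole range of $p$, and more. See Cook, Dembo, and Pham \cite{CDP} for a general framework, Harel, Mousset, and Samotij \cite{HMS} and Basak and Basu \cite{BB} for regular graphs, and Basak and Karmakar \cite{BK} and Cohen Antonir, Harel, Mousset, and Samotij \cite{CHMS} for irregular ones.

\subsection{Directed and oriented graphs}

Park \cite{Park} took up the problem in the random digraph $D(n,p)$, in which all $n(n-1)$ arcs appear independently. She bounded the optimum from both sides by finite-dimensional problems whose values are within a factor of $2$, and showed that they agree for many $H$. She also found two effects of directions. An optimal hub may send arcs to only a fraction of the vertices, and the reduction itself can fail if $H$ contains a $2$-cycle. Her work raises the question of how complicated the answer can become once edges have directions.

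We study this question for the random digraph without $2$-cycles. An \emph{oriented graph} is a digraph with no loops and at most one arc between any two vertices. Degrees, neighborhoods, independence, and connectivity refer to the underlying graph. For $p\le1/2$, the \emph{oriented random graph} $\bG$ on $[n]$ is obtained by giving each pair $\{i,j\}$, independently, the arc $i\to j$ with probability $p$, the arc $j\to i$ with probability $p$, and no arc otherwise. This is a uniformly random orientation of $G(n,2p)$; see for instance \cite{AJL}. It is also $D(n,p')$ conditioned to have no $2$-cycle, where $p=p'/(1+p')$.

We show that in this model the first half of the plan can be completed, while the second half provably cannot be completed for all $H$.

\subsection{Main results}

Let $H$ be a connected oriented graph with $\vv(H)$ vertices, $\ee(H)$ arcs, and maximum degree $\Delta\ge2$. Let $X_H$ count the injective homomorphisms from $H$ to $\bG$, and put
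\[
    \mathrm{UT}_{n,p}(H,\delta):=-\log\PP\big(X_H\ge(1+\delta)\EE X_H\big).
\]
Let $\cS_H$ be the family of independent sets of vertices of degree $\Delta$, including the empty set. For $S\in\cS_H$, let $\NN(S)$ be its set of neighbors.

\begin{definition}\label{def:hub}
A \emph{hub} $U$ consists of a finite measure space $(\cX,\nu)$, a probability space $(\cY,dy)$, and measurable functions $U^+,U^-:\cX\times\cY\to[0,1]$ with $U^++U^-\le1$. Its \emph{cost} is $|U|:=\iint(U^++U^-)\,d\nu\,dy$. Put $t_\emptyset(U):=1$, and for nonempty $S\in\cS_H$ put
\[
    t_S(U):=\int_{\cX^S\times\cY^{\NN(S)}}\prod_{v\in S}\Big(\prod_{u:\,v\to u}U^+(x_v,y_u)\prod_{u:\,u\to v}U^-(x_v,y_u)\Big).
\]
Define
\[
    P_H(U):=\sum_{S\in\cS_H}t_S(U),\qquad \Lambda_H(\theta):=\sup\{P_H(U):|U|\le\theta\}.
\]
If $H$ is regular, let $\kappa(H)$ be the supremum of $\hom(H,\Gamma)/\ee(\Gamma)^{\vv(H)/2}$ over oriented graphs $\Gamma$ with at least one arc. Otherwise let $\kappa(H):=0$. Finally, let $c(H,\delta)$ be the unique $\theta>0$ for which
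\[
    \bar\Lambda_H(\theta):=\max\big\{\Lambda_H(\theta),\,1+\kappa(H)\theta^{\vv(H)/2}\big\}=1+\delta .
\]
\end{definition}

Lemma~\ref{lem:Lambda} shows that $c(H,\delta)$ is well defined. For irregular $H$ we have $\bar\Lambda_H=\Lambda_H$.

\begin{theorem}[The upper tail rate]\label{thm:rate}
Let $H$ be a connected oriented graph with maximum degree $\Delta\ge2$, and fix $\delta>0$. If $n^{-1/\Delta}\ll p\ll1$, then
\[
    \mathrm{UT}_{n,p}(H,\delta)=(c(H,\delta)+o(1))\,n^2p^\Delta\log(1/p).
\]
\end{theorem}

\begin{example}[Stars]
Let $H$ be a star whose center has $a\ge1$ out-neighbors and $b\ge1$ in-neighbors. With $d^\pm(x):=\int U^\pm(x,y)\,dy$, we have $P_H(U)=1+\int(d^+)^a(d^-)^b\,d\nu$. Maximizing $(d^+)^a(d^-)^b/(d^++d^-)$ gives $c(H,\delta)=\delta\Delta^\Delta/(a^ab^b)$. In $D(n,p)$ the constant is $2\delta$ \cite{Park}.
\end{example}

Our main theorem says that for general $H$, the function $\Lambda_H$ contains every extremal problem about densities in bipartite graphs.

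\begin{definition}
A \emph{bigraphon} is a measurable function $W:[0,1]^2\to[0,1]$. For a simple bipartite graph $F$ with left vertices $I$ and right vertices $J$, let
\[
    t(F,W):=\int_{[0,1]^I\times[0,1]^J}\prod_{(i,j)\in\mathsf{E}(F)}W(x_i,y_j).
\]
A \emph{density polynomial} is a finite sum $f_s(W)=\sum_F c_F(s)\,t(F,W)$ with coefficients $c_F\in\mathbb{Q}[s]$. Its \emph{value} is the function $f^*(s):=\sup_Wf_s(W)$.
\end{definition}

\begin{theorem}[Universality]\label{thm:universal}
From any density polynomial $f$ one can compute a connected irregular oriented graph $H$, positive integers $k,r,M$, and positive rationals $\varepsilon,\lambda$ such that
\begin{equation}\label{eq:universal}
    \Lambda_H\Big(\frac{\lambda\tau}{1-\tau}\Big)=\frac{1+\varepsilon\tau^r\big(M+f^*(\tau)\big)}{(1-\tau)^k}
    \qquad\text{for all }\tfrac12\le\tau<1 .
\end{equation}
\end{theorem}

There is no error term in \eqref{eq:universal}, so fine properties of $f^*$ pass to the upper tail. We give two applications.

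\begin{theorem}[Undecidability and phase transitions]\label{thm:undecidable}
Let $E\subseteq\{1,2,\dots\}$ be recursively enumerable. There are a connected irregular oriented graph $H$ and computable sequences of positive rationals $(\delta_j)$, $(\delta_j')$, $(\theta_j)$, with $\delta_j$ strictly decreasing to a positive limit, such that the following hold.
\begin{enumerate}[(a)]
    \item If $j\notin E$, then $c(H,\delta_j')=\theta_j$. If $j\in E$, then $c(H,\delta_j')<\theta_j$.
    \item If $j\notin E$, then $c(H,\cdot)$ is real analytic near $\delta_j$. If $j\in E$, then its one-sided derivatives at $\delta_j$ differ.
\end{enumerate}
\end{theorem}

Take $E$ to be the halting set. We obtain one fixed $H$ for which no algorithm decides whether $c(H,\delta)=\theta$ for given rationals $\delta$ and $\theta$. Nor can an algorithm decide whether a given rational $\delta$ is a point of phase transition. This rate has infinitely many corners, so it is not semialgebraic. Thus it is not given by any formula like \eqref{eq:undirected}, or by any finite-dimensional polynomial optimization like those in \cite{Park}.

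\begin{theorem}[Transcendence]\label{thm:transcendental}
There are a connected irregular oriented graph $H$ and $\delta_0>0$ such that $c(H,\delta)$ is transcendental for every algebraic $\delta\ge\delta_0$. For every such $\delta$ and every integer $q\ge1$,
\[
    \inf\big\{|U|:\ P_H(U)\ge1+\delta,\ \cX\text{ and }\cY\text{ have at most $q$ points}\big\}>c(H,\delta).
\]
\end{theorem}

These theorems concern exact values, and they do not rule out numerical approximation. The graphs $H$ are large. The absence of $2$-cycles is essential to our construction: for these same graphs, the constants in $G(n,p)$ and $D(n,p)$ have closed forms (Remark~\ref{rmk:compare}).

Undecidability is known in extremal graph theory. Hatami and Norine \cite{HN} proved it for linear inequalities between homomorphism densities, and Blekherman, Raymond, and Wei \cite{BRW} extended their theorem to weighted graphs. Related universality results are those of Cooper, Kr\'al', and Martins \cite{CKM} for finitely forcible graphons and of Li and Liu \cite{LL} for hypergraph Tur\'an problems. We know of no earlier result of this kind for the large deviation rate of a subgraph count.

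The reductions in \cite{HN,BRW} combine many densities with coefficients of both signs. Here there is only one graph, and its count is monotone. The new step is to simulate signs within a single count, which we do by letting the difference $U^+-U^-$ carry the information. The other ingredients are adapted from earlier work. Theorem~\ref{thm:rate} uses the moment method of \cite{JOR,HMS} and counting estimates of the kind found in \cite{BGLZ,HMS,BK}. We mark parts of a kernel by polynomials in degrees, as is done for finitely forcible graphons \cite{CKM}. Our passage from Diophantine equations to densities follows \cite{HN}, in the spectral form of \cite{BRW}.

Section~\ref{sec:prelim} collects basic facts. Sections~\ref{sec:rate} and~\ref{sec:universal} prove Theorems~\ref{thm:rate} and~\ref{thm:universal}, and can be read independently. Section~\ref{sec:examples} deduces Theorems~\ref{thm:undecidable} and~\ref{thm:transcendental}.

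\section{Preliminaries}\label{sec:prelim}

We write $a\ll b$ for $a=o(b)$ as $n\to\infty$. A \emph{subgraph} $F$ of $H$ means a set of arcs together with their endpoints. For $S\in\cS_H$, let $F_S$ be the subgraph formed by the $\Delta|S|$ arcs that meet $S$. We call $F$ \emph{exceptional} if $F=H$ and $H$ is regular.

Density polynomials are closed under products, because $t(\cdot,W)$ is multiplicative over disjoint unions. The value $f^*$ does not change if $W$ may be defined on any product of two probability spaces. Indeed, sampling from such a $W$ produces finite bipartite graphs whose densities converge to those of $W$.

\begin{lemma}[Finner's inequality \cite{Finner}, for indicators]\label{lem:finner}
On a finite product of probability spaces, let $h_i$ be finitely many $\{0,1\}$-valued functions, where $h_i$ depends only on the coordinates in a set $I_i$. Suppose $w_i>0$ and $\sum_{i:\,v\in I_i}w_i\le1$ for each coordinate $v$. Then $\int\prod_ih_i\le\prod_i(\int h_i)^{w_i}$, with $h_i$ integrated over the coordinates in $I_i$. If all the sums equal $1$, the same holds for counting measures on finite sets.
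\end{lemma}

\begin{lemma}\label{lem:matching}
Let $H$ be connected with maximum degree $\Delta$.
\begin{enumerate}[(a)]
    \item If a subgraph $F$ is neither exceptional nor of the form $F_S$, then its fractional matching number is at least $(\ee(F)+\frac12)/\Delta$.
    \item Each $F_S$ has a matching that covers $S$. If $F_S$ is not exceptional, then the matching can be chosen to miss any prescribed $u\in\NN(S)$. It can instead be chosen so that any prescribed $v\in S$ has an unmatched neighbor.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The fractional matching number equals $\sum_vg(v)$ for some fractional vertex cover $g$ with values in $\{0,\frac12,1\}$; see \cite{LP}. We have $\ee(F)\le\sum_vg(v)\deg_F(v)\le\Delta\sum_vg(v)$, so it suffices to exclude equality throughout. Under equality, $g$ sums to $1$ on every arc of $F$, and $\deg_F(v)=\Delta$ whenever $g(v)>0$. Then $g^{-1}(\frac12)$ is a union of components of $H$. If this set is nonempty, $F$ is exceptional. If it is empty, $F=F_S$ with $S=g^{-1}(1)$.

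(b) Counting arcs gives $|\NN(S')|\ge|S'|$ for nonempty $S'\subseteq S$. Equality makes $F_{S'}$ a $\Delta$-regular graph, hence all of $H$, and then $F_S$ is exceptional. Now apply Hall's theorem to $F_S$, to $F_S-u$, and to $F_S$ with $v$ duplicated.
\end{proof}

\begin{lemma}\label{lem:Lambda}
The functions $\Lambda_H$ and $\bar\Lambda_H$ are convex, continuous, increasing bijections from $[0,\infty)$ to $[1,\infty)$.
\end{lemma}

\begin{proof}
Keeping only the arcs of a matching that covers $S$ gives $t_S(U)\le|U|^{|S|}$. Together with the hub $U^\pm\equiv\frac12$, this yields $1+2^{-\Delta}\theta\le\Lambda_H(\theta)\le(1+\theta)^{\vv(H)}$. Rescaling $\nu$ gives $\Lambda_H(\theta)=\sup_{|U|\le1}\sum_S\theta^{|S|}t_S(U)$, which is convex. The claims about $\Lambda_H$ follow. Those about $\bar\Lambda_H$ follow as well, since $\vv(H)\ge3$, and $\kappa(H)\le1$ by Lemma~\ref{lem:finner} with weights $1/\Delta$.
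\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}

Throughout this section $n^{-1/\Delta}\ll p\ll1$. We abbreviate $\vv=\vv(H)$, $\ee=\ee(H)$, and
\[
    m:=n^2p^\Delta\gg n,\qquad \ell:=\log(1/p).
\]
For an oriented graph $\Gamma$ on $[n]$, let $R(\Gamma):=\EE[X_H\mid\Gamma\subseteq\bG]/\EE X_H$. Give each homomorphism from a subgraph $F$ of $H$ to $\Gamma$ the \emph{weight} $n^{-\vv(F)}p^{-\ee(F)}$. Let $Z(\Gamma)$ be the total weight over all $F$, where the empty subgraph contributes $1$.

Suppose an injection $\phi:\mathsf{V}(H)\to[n]$ sends exactly the arcs of $F$ into $\Gamma$. Given $\Gamma\subseteq\bG$, it is a homomorphism to $\bG$ with probability at most $p^{\ee-\ee(F)}$. Equality holds unless $\Gamma$ contains the reverse of an arc of $\phi(H)$. Therefore, uniformly in $\Gamma$,
\begin{equation}\label{eq:RZ}
    R(\Gamma)\le(1+o(1))Z(\Gamma).
\end{equation}

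\subsection{Negligible contributions}

\begin{lemma}\label{lem:negligible}
Let $\Gamma$ have at most $Lm$ arcs, where $L\ge1$, and let $d(x)$ denote its degrees. Let $0<b<1$ and $B:=\{x:d(x)\ge bn\}$. The following hold with implied constants depending only on $H$.
\begin{enumerate}[(a)]
    \item If $F$ is neither exceptional nor of the form $F_S$, its homomorphisms have total weight at most $L^\vv p^{1/2}$.
    \item If $F_S$ is not exceptional, its homomorphisms $\phi$ with $\phi^{-1}(B)\ne S$ have total weight $O(L^\vv(b+p^\Delta/b))$.
    \item Let $H$ be regular and $\beta>0$. The homomorphisms of $H$ that use an arc from a given set of at most $\beta m$ arcs have total weight $O(L^\vv\beta^{1/\Delta})$. Those that use an arc $xy$ with $d(x)d(y)\le\beta m$ have total weight $O(L^\vv\beta^{1-1/\Delta})$.
\end{enumerate}
\end{lemma}

\begin{proof}
A uniform pair in $[n]^2$ is an arc of $\Gamma$ with probability at most $Lp^\Delta$. So (a) follows from Lemmas~\ref{lem:finner} and~\ref{lem:matching}(a).

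For (b), use the two special matchings of Lemma~\ref{lem:matching}(b). The homomorphisms that send a given $u\in\NN(S)$ into $B$ have weight at most $L^{|S|}|B|/n$, and $|B|/n\le2Lp^\Delta/b$. Those that send a given $v\in S$ outside $B$ have weight at most $L^{|S|}b$, because the unmatched neighbor of $v$ has fewer than $bn$ possible images.

In (c) we have $\ee/\Delta=\vv/2$, and each homomorphism has weight $m^{-\vv/2}$. Fix the arc of $H$ that is sent to the special arc. Lemma~\ref{lem:finner} with weights $1/\Delta$ bounds the first count by $(\beta m)^{1/\Delta}(Lm)^{(\ee-1)/\Delta}$. For the second count, fix also the image $xy$. The same lemma, applied to the other $\vv-2$ vertices, bounds the number of extensions by
\[
    \big(d(x)d(y)\big)^{(\Delta-1)/\Delta}(Lm)^{(\ee-2\Delta+1)/\Delta}.
\]
Summing over at most $Lm$ arcs $xy$ finishes the proof.
\end{proof}

\subsection{The cost of planting}

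\begin{proposition}\label{prop:planting}
Fix $\theta>0$.
\begin{enumerate}[(a)]
    \item Uniformly over oriented graphs $\Gamma$ with at most $\theta m$ arcs, $Z(\Gamma)\le\bar\Lambda_H(\theta)+o(1)$.
    \item If $1<z<\bar\Lambda_H(\theta)$, then for all large $n$ there is an oriented graph $\Gamma$ with at most $(\theta+o(1))m$ arcs and $R(\Gamma)\ge z$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $L=\max(\theta,1)$ and fix $0<\eta<1$. The sets $\{x:\eta^{2i+2}n\le d(x)<\eta^{2i}n\}$, for $1\le i\le\lceil1/\eta\rceil$, are disjoint. Hence one of them, say $B'$, meets at most $2L\eta m$ arcs. Take the corresponding $b=\eta^{2i}$, and let $B$ be as in Lemma~\ref{lem:negligible}.

Define a hub $U$ as follows. Let $\cX=B$, with mass $1/(np^\Delta)$ at each point, and let $\cY=[n]$ be uniform. For $y\notin B$, let $U^+(x,y)$ and $U^-(x,y)$ be the indicators of $x\to y$ and $y\to x$ in $\Gamma$. For $y\in B$, let both vanish. Then $|U|m$ is the number of arcs with exactly one end in $B$. Moreover, $t_S(U)$ is the weight of the homomorphisms $\phi$ of $F_S$ with $\phi^{-1}(B)=S$. If $H$ is irregular, Lemma~\ref{lem:negligible}(a,b) gives $Z(\Gamma)\le P_H(U)+O(\eta)+o(1)$, and we let $\eta\to0$.

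If $H$ is regular, we must also count the homomorphisms of $H$ itself. Discard those that meet $B'$, and those that use an arc $xy$ violating
\begin{equation}\label{eq:product}
    \eta m<d(x)d(y)<m/\eta .
\end{equation}
Since $\sum_{x,y}d(x)d(y)\le(2Lm)^2$, at most $4L^2\eta m$ arcs violate the upper bound. By Lemma~\ref{lem:negligible}(c), the discarded weight is $O(\eta^{1/\Delta})$.

Let $\phi$ be a remaining homomorphism, and put $S=\phi^{-1}(B)$. For large $n$ we have $(bn)^2\ge m/\eta$, so $S$ is independent. If $v\in S$ and $v'$ have a common neighbor, then \eqref{eq:product} gives $d(\phi(v'))>\eta^2d(\phi(v))\ge\eta^2bn$. As $\phi(v')\notin B'$, this forces $v'\in S$. Since $H$ is connected, either $S=\emptyset$ or $F_S=H$. In the second case $\phi$ is counted by $t_S(U)$. Thus, if $\Gamma-B$ has $\theta'm$ arcs,
\[
    Z(\Gamma)\le\Lambda_H(|U|)+\kappa(H)(\theta')^{\vv/2}+O(\eta^{1/\Delta})+o(1),\qquad |U|+\theta'\le\theta .
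\]
By convexity, the first two terms add up to at most $\bar\Lambda_H(\theta)$. Again let $\eta\to0$.

(b) Suppose first that some hub has $|U|\le\theta$ and $P_H(U)>z$. Take $B\subseteq[n]$ of size $\lfloor\nu(\cX)np^\Delta\rfloor$, so that $1\ll|B|\ll n$. Give the vertices $i\in B$ independent labels $x_i$ with law $\nu/\nu(\cX)$, and give the vertices $j\notin B$ independent labels $y_j\in\cY$. Independently for each such pair, put $i\to j$ in $\Gamma$ with probability $U^+(x_i,y_j)$, put $j\to i$ with probability $U^-(x_i,y_j)$, and put neither otherwise.

Events supported on disjoint vertex sets are independent, so Chebyshev's inequality gives two limits in probability. First, $\ee(\Gamma)/m\to|U|$. Second, for each $S\in\cS_H$, the number of injections $\phi:\mathsf{V}(H)\to[n]$ with $\phi^{-1}(B)=S$ and $\phi(F_S)\subseteq\Gamma$ is $(t_S(U)+o(1))n^\vv p^{\Delta|S|}$. The other arcs of such a copy avoid $B$, so the copy has conditional probability $p^{\ee-\Delta|S|}$. Hence some outcome $\Gamma$ has at most $(\theta+o(1))m$ arcs and $R(\Gamma)\ge P_H(U)-o(1)$.

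Otherwise $H$ is regular, and some $\Gamma_0$ satisfies $1+\hom(H,\Gamma_0)(\theta/\ee(\Gamma_0))^{\vv/2}>z$. Let $\Gamma$ be the blow-up of $\Gamma_0$ with parts of size $\lfloor(\theta m/\ee(\Gamma_0))^{1/2}\rfloor$. It has at most $\theta m$ arcs and $o(n)$ vertices. The injections that avoid these vertices contribute $1-o(1)$ to $R(\Gamma)$. The copies inside $\Gamma$ contribute $\hom(H,\Gamma_0)(\theta/\ee(\Gamma_0))^{\vv/2}-o(1)$.
\end{proof}

\subsection{From planting to probabilities}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\mathcal{E}$ be the event $X_H\ge(1+\delta)\EE X_H$.

First let $\theta>c(H,\delta)$. Choose $\eta>0$ with $1+\delta+\eta<\bar\Lambda_H(\theta)$, and take $\Gamma$ from Proposition~\ref{prop:planting}(b) with $R(\Gamma)\ge1+\delta+\eta$. Since $X_H\le p^{-\ee}\EE X_H$ always, we have $\PP(\mathcal{E}\mid\Gamma\subseteq\bG)\ge\eta p^\ee$. Hence
\[
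    \PP(\mathcal{E})\ge\eta p^{\ee(\Gamma)+\ee}\ge\exp\big(-(\theta+o(1))m\ell\big).
\]

Now let $0<\theta<c(H,\delta)$, and fix $z$ with $\bar\Lambda_H(\theta)<z<1+\delta$. Choose an integer $q=O(m\ell)$ with $(z/(1+\delta))^q\le e^{-\theta m\ell}$. Following \cite{HMS}, call an oriented graph $\Gamma$ a \emph{seed} if it has at most $\ee q$ arcs and $R(\Gamma)>z$. Let $\mathcal{N}$ be the event that $\bG$ contains no seed.

Expand $\EE[X_H^q\mathbf{1}_{\mathcal{N}}]$ as a sum over sequences of injections $\phi_1,\dots,\phi_q$, and put $\Gamma_i=\phi_1(H)\cup\dots\cup\phi_i(H)$. A sequence contributes at most $\PP(\Gamma_q\subseteq\bG)$. It contributes nothing unless every $\Gamma_i$ is oriented and is not a seed. For such a $\Gamma_i$,
\[
    \sum_{\phi_{i+1}}\PP(\Gamma_{i+1}\subseteq\bG)=\PP(\Gamma_i\subseteq\bG)\,R(\Gamma_i)\,\EE X_H\le\PP(\Gamma_i\subseteq\bG)\,z\,\EE X_H .
\]
By induction $\EE[X_H^q\mathbf{1}_{\mathcal{N}}]\le(z\EE X_H)^q$. Markov's inequality gives $\PP(\mathcal{E}\cap\mathcal{N})\le e^{-\theta m\ell}$.

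It remains to bound $\PP(\mathcal{N}^c)$. A seed $\Gamma$ has at most $Lm$ arcs, with $1\le L=O(\ell)$. Let $\hat d(x)$ be the least number of the form $2^inp^\Delta$, with $i\ge0$ an integer, that is at least $d(x)$. Put $b=\ell^{-4\vv}$ and
\[
    \mathcal{C}:=\{(x,y):\hat d(x)\hat d(y)\ge bm\}.
\]
Since $\sum_x\hat d(x)\le5Lm$, we have $|\mathcal{C}|\le25L^2m/b=m\ell^{O(1)}$. Each $\hat d(x)$ takes $O(\ell)$ values. So as $\Gamma$ varies, only $\exp(O(n\log\ell))=\exp(o(m\ell))$ sets $\mathcal{C}$ arise.

An arc $xy$ of $\Gamma$ outside $\mathcal{C}$ has $d(x)d(y)<bm$, and neither of its ends has degree at least $bn$. Every homomorphism that uses such an arc is therefore covered by Lemma~\ref{lem:negligible} with $\beta=b$. Together with \eqref{eq:RZ}, this gives
\[
    Z(\Gamma\cap\mathcal{C})\ge Z(\Gamma)-o(1)\ge z-o(1).
\]
By Proposition~\ref{prop:planting}(a), the graph $\Gamma\cap\mathcal{C}$ has more than $\theta m$ arcs once $n$ is large. A union bound yields
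\[
    \PP(\mathcal{N}^c)\le\sum_{\mathcal{C}}\binom{|\mathcal{C}|}{\lceil\theta m\rceil}p^{\lceil\theta m\rceil}\le e^{o(m\ell)}\big(p\,\ell^{O(1)}\big)^{\theta m}=\exp\big(-(\theta-o(1))m\ell\big).
\]
Letting $\theta\to c(H,\delta)$ from both sides completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:universal}}\label{sec:universal}

\subsection{Linked functionals}

A \emph{kernel} is a measurable function $A:\cX\times\cY\to[-1,1]$, where $(\cX,\nu)$ is a finite measure space of \emph{rows} and $\cY$ is a probability space of \emph{columns}. Its \emph{mass} is $\nu(\cX)$. It is \emph{centered} if $\int A(x,y)\,dy=0$ for all $x$. The covariance of two rows is
\begin{align}
    C(x,x')&:=\int A(x,y)A(x',y)\,dy-\int A(x,y)\,dy\int A(x',y')\,dy'\label{eq:cov1}\\
    &\phantom{:}=\frac12\iint\big(A(x,y)-A(x,y')\big)\big(A(x',y)-A(x',y')\big)\,dy\,dy'.\label{eq:cov2}
\end{align}
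It satisfies $|C|\le1$.

\begin{definition}
Let $\mathcal{T}$ be a tree on $[k]$ with $k\ge2$. Let $J$ be a finite set and $F\subseteq[k]\times J$. The corresponding \emph{linked monomial} is
\[
    A\longmapsto\int_{\cX^k\times\cY^J}\prod_{ii'\in\mathcal{T}}C(x_i,x_{i'})\prod_{(i,u)\in F}A(x_i,y_u).
\]
A \emph{linked functional} is a rational linear combination of linked monomials.
\end{definition}

The proof has two steps. We first realize every linked functional by one oriented graph. We then express every density polynomial through a linked functional.

\subsection{Construction of $H$}

\begin{proposition}\label{prop:realize}
From a linked functional $Q$ one can compute a connected irregular oriented graph $H$, an integer $k\ge2$, and rationals $\varepsilon,\lambda>0$ such that for all $0<\tau<1$,
\[
    1+\varepsilon\sup_{A\text{ centered}}Q(A)\ \le\ (1-\tau)^k\,\Lambda_H\Big(\frac{\lambda\tau}{1-\tau}\Big)\ \le\ 1+\varepsilon\sup_AQ(A).
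\]
Both suprema are over kernels of mass $\tau$.
\end{proposition}

We begin by turning a signed sum into a product of nonnegative factors.

\begin{lemma}\label{lem:factor}
From a linked functional $Q$ one can compute a rational $\varepsilon>0$, a nonempty finite set $T$, and rational multilinear polynomials $g_1,\dots,g_k$ on $\mathbb{R}^T$, where $k\ge2$, with the following properties. Each $g_i$ has zero constant term and satisfies $|g_i|\le1$ on $[-1,1]^T$. For every kernel $A$,
\begin{equation}\label{eq:factor}
    \int_{\cY^T}\prod_{i=1}^k\Big(1+\int_\cX g_i\big(A(x,\boldsymbol{y})\big)\,d\nu(x)\Big)d\boldsymbol{y}=1+\varepsilon Q(A),
\end{equation}
where $A(x,\boldsymbol{y}):=(A(x,y_u))_{u\in T}$.
\end{lemma}

\begin{proof}
Write $Q=\sum_\alpha c_\alpha M_\alpha$, where the linked monomial $M_\alpha$ has data $k_\alpha,\mathcal{T}_\alpha,J_\alpha,F_\alpha$. Let $T_\alpha$ consist of $J_\alpha$ and two new elements $u_e,u_e'$ for each edge $e$ of $\mathcal{T}_\alpha$. Let $T$ be the disjoint union of the sets $T_\alpha$, and let $k=\max_\alpha k_\alpha$. For $i\le k_\alpha$ put
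\[
    g_{\alpha,i}(\boldsymbol{a}):=\prod_{u:\,(i,u)\in F_\alpha}a_u\prod_{e\in\mathcal{T}_\alpha,\ e\ni i}(a_{u_e}-a_{u_e'}),\qquad
    G_{\alpha,i}(\boldsymbol{y}):=\int g_{\alpha,i}\big(A(x,\boldsymbol{y})\big)\,d\nu(x).
\]
For nonempty $I\subseteq[k_\alpha]$ we claim that
\begin{equation}\label{eq:select}
    \int\prod_{i\in I}G_{\alpha,i}(\boldsymbol{y})\,d\boldsymbol{y}=
    \begin{cases}
        2^{k_\alpha-1}M_\alpha(A)&\text{if }I=[k_\alpha],\\
        0&\text{otherwise.}
    \end{cases}
\end{equation}
The first case follows from \eqref{eq:cov2}. In the second case, some edge $e$ of the tree has exactly one end in $I$, and exchanging $y_{u_e}$ with $y_{u_e'}$ changes the sign of the integrand.

For positive rationals $\gamma$ and $\varepsilon$, set
\[
    g_1:=\varepsilon\sum_\alpha c_\alpha(2\gamma)^{1-k_\alpha}g_{\alpha,1},\qquad
    g_i:=\gamma\sum_{\alpha:\,k_\alpha\ge i}g_{\alpha,i}\quad(2\le i\le k).
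\]
Choosing first $\gamma$ and then $\varepsilon$ small makes $|g_i|\le1$ on the cube.

Now expand the product in \eqref{eq:factor}. Each term corresponds to a family of disjoint sets $I_\alpha\subseteq[k_\alpha]$. Its integral factorizes over $\alpha$, because the $T_\alpha$ are disjoint. By \eqref{eq:select}, it vanishes unless each $I_\alpha$ is empty or equals $[k_\alpha]$. All the sets $[k_\alpha]$ contain $1$, so at most one $I_\alpha$ is then nonempty. The surviving terms are $1$ and the terms $\varepsilon c_\alpha M_\alpha(A)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
Apply Lemma~\ref{lem:factor}. For each $i$, the numbers $\pi_i(\sigma):=2^{-|T|}(1+g_i(\sigma))$ form a rational probability distribution on $\{\pm1\}^T$. Choose an even $N$ for which all $N\pi_i(\sigma)$ are integers. We build $H$ as follows.
\begin{itemize}
    \item Start with the vertex set $T$ and disjoint sets $V_1,\dots,V_k$ of size $N$. Assign the type $\sigma$ to exactly $N\pi_i(\sigma)$ vertices of $V_i$.
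    \item Join each vertex $v$ of type $\sigma$ to every $u\in T$. Use the arc $v\to u$ if $\sigma_u=1$, and the arc $u\to v$ if $\sigma_u=-1$.
    \item For each $i$, add a vertex $w_i$ and put a regular tournament on $V_i\cup\{w_i\}$.
    \item Give every vertex of every $V_i$ exactly $(k-1)N/2$ new out-leaves and $(k-1)N/2$ new in-leaves.
\end{itemize}
The graph $H$ is oriented and connected. The vertices of the $V_i$ have degree $\Delta=kN+|T|$, and all other degrees are at most $kN$. Hence $H$ is irregular, and $\cS_H$ consists of the subsets of $\bigcup_iV_i$ with at most one vertex in each $V_i$.

Let $U$ be a hub and $d^\pm(x)=\int U^\pm(x,y)\,dy$. If $v\in S\in\cS_H$, then $v$ has $kN/2$ out-neighbors and $kN/2$ in-neighbors outside $T$. None of them is adjacent to another vertex of $S$. Integrating them out and summing over $S$ gives
\[
    P_H(U)=\int_{\cY^T}\prod_{i=1}^k\Big(1+N\int\big(d^+(x)d^-(x)\big)^{kN/2}\sum_\sigma\pi_i(\sigma)\prod_{u\in T}U^{\sigma_u}(x,y_u)\,d\nu(x)\Big)d\boldsymbol{y}.
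\]
Put
\[
    A:=U^+-U^-,\qquad d\mu:=N2^{-|T|}(d^+d^-)^{kN/2}\,d\nu,\qquad \lambda:=2^\Delta/N .
\]
The constraint $U^++U^-\le1$ says that $U^\pm\le(1\pm A)/2$. By multilinearity,
\[
    \sum_\sigma\big(1+g_i(\sigma)\big)\prod_{u\in T}\frac{1+\sigma_ua_u}{2}=1+g_i(\boldsymbol{a}).
\]
Also $(d^+d^-)^{kN/2}\le2^{-kN}(d^++d^-)$. We conclude that
\begin{equation}\label{eq:hub-kernel}
    P_H(U)\le\int_{\cY^T}\prod_{i=1}^k\Big(1+\int\big[1+g_i(A(x,\boldsymbol{y}))\big]\,d\mu(x)\Big)d\boldsymbol{y},
    \qquad \mu(\cX)\le\frac{|U|}{\lambda}.
\end{equation}

Suppose $|U|\le\lambda\tau/(1-\tau)$. Add one row to bring the mass of $\mu$ up to $\tau/(1-\tau)$. Since $1+g_i\ge0$, this does not decrease the integral in \eqref{eq:hub-kernel}. Now $1+\mu(\cX)=1/(1-\tau)$, and $\mu':=(1-\tau)\mu$ has mass $\tau$. By \eqref{eq:factor}, the integral equals $(1-\tau)^{-k}(1+\varepsilon Q(A))$, where $Q$ is evaluated with row measure $\mu'$. This proves the upper bound.

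Conversely, let $A$ be centered, with a row measure $\mu'$ of mass $\tau$. Take $U^\pm=(1\pm A)/2$ and $\nu=\lambda\mu'/(1-\tau)$. Then $d^\pm\equiv\frac12$, the cost is $\lambda\tau/(1-\tau)$, and both inequalities in \eqref{eq:hub-kernel} are equalities. This proves the lower bound.
\end{proof}

\subsection{Encoding a density polynomial}

\begin{proposition}\label{prop:encode}
From a density polynomial $f$ one can compute a linked functional $Q$ and positive integers $r,M$ such that for all $\frac12\le\tau<1$,
\[
    \sup_{A\text{ centered}}Q(A)=\sup_AQ(A)=\tau^r\big(M+f^*(\tau)\big).
\]
Both suprema are over kernels of mass $\tau$.
\end{proposition}

The covariance factors in a linked monomial distort the densities that we want to read. We will link the rows to a root row, and arrange that the resulting weights are at most $1$ for every kernel and equal to $1$ where our construction needs them. The following polynomials serve as weights.

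\begin{lemma}\label{lem:bump}
Given finitely many distinct rationals $z_i\in[-1,1]$, one can compute rational polynomials $\omega_i$ such that $\omega_i\ge0$ and $\sum_i\omega_i\le1$ on $[-1,1]$, and $\omega_i(z_j)=\mathbf{1}\{i=j\}$.
\end{lemma}

\begin{proof}
For $i<j$, put $w=(t-z_i)^2$ and $K=(z_j-z_i)^{-2}$, and let
\[
    u_{ij}(t):=(1-Kw)^2(1-w/4)^{\lceil8K\rceil},\qquad u_{ji}:=1-u_{ij}.
\]
On $[-1,1]$ we have $0\le u_{ij}\le e^{2Kw}e^{-2Kw}=1$. Also $u_{ij}(z_i)=1$ and $u_{ij}(z_j)=0$. Take $\omega_i=\prod_{j\ne i}u_{ij}$. Then $\omega_i(t)$ is the probability that $i$ wins all its games in a tournament in which $i$ beats $j$ with probability $u_{ij}(t)$, independently. These events are disjoint, so $\sum_i\omega_i\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:encode}]
From the coefficients of $f$, compute an integer $K\ge1$ that bounds $|f_s(W)|$ and $|\partial_sf_s(W)|$ for all $W$ and all $s\in[0,1]$. Put $M=3K$ and replace $f$ by $f+M$. Then $f^*$ is $K$-Lipschitz and at least $2K$ on $[0,1]$, and we must obtain the value $\tau^rf^*(\tau)$. By adding isolated vertices, assume that every graph $F$ in $f$ has $h$ left vertices and $h$ right vertices, where $h\ge2$. Put $r=5h$.

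\smallskip
\emph{Step 1: the functional.} Let $(\alpha_0,\dots,\alpha_4):=\frac14(1,3,2,-2,-4)$. These numbers are distinct and nonzero, and
\begin{equation}\label{eq:alpha}
    \alpha_0+\dots+\alpha_4=0,\qquad \alpha_1-\alpha_2-\alpha_0=0 .
\end{equation}
Lemma~\ref{lem:bump} provides rational polynomials $\psi,\chi,\omega_0,\dots,\omega_4$ from $[-1,1]$ to $[0,1]$ with
\begin{gather*}
    \psi(0)=1,\quad\psi(\tfrac2{15})=0,\qquad\chi(\tfrac15)=1,\quad\chi(0)=\chi(-\tfrac15)=0,\\
    \omega_0+\dots+\omega_4\le1,\qquad\omega_i(0)=0,\qquad\omega_i(\alpha_j/12)=\mathbf{1}\{i=j\}.
\end{gather*}

Let $A$ be a kernel of mass $\tau\le1$. Define $D(x):=\int C(x,x')\,d\nu(x')\in[-1,1]$ and the \emph{root measure} $d\rho:=\psi(D)\,d\nu$. For a row $z$, define measures on $\cX$ by
\[
    d\nu_0^z(x):=\omega_0(C(x,z))\,d\rho(x),\qquad d\nu_i^z(x):=\omega_i(C(x,z))\,d(\nu-\rho)(x)\quad(1\le i\le4).
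\]
Let $a_i$ be the mass of $\nu_i^z$, and let $a:=a_0+\dots+a_4\le\tau$. On the columns, define
\[
    L^z(y):=\int A(x,y)\,d(\nu_1^z-\nu_2^z-\nu_0^z)(x)\in[-1,1],\qquad d\mu^z(y):=\chi(L^z(y))\,dy,
\]
and let $b\le1$ be the mass of $\mu^z$. The numbers $a_i$, $a$, $b$ depend on $z$. Finally, set
\begin{align*}
    \hat f(z)&:=\sum_Fc_F(a)\int\prod_{(i,j)\in\mathsf{E}(F)}\frac{1+A(x_i,y_j)}{2}\ \prod_{i=1}^hd\nu_3^z(x_i)\prod_{j=1}^hd\mu^z(y_j),\\
    I(z)&:=6^{6h}\,a_0^{h-1}(a_1a_2a_4)^h(1-b)^{5h}\,\hat f(z),\qquad\qquad Q(A):=\int I(z)\,d\rho(z).
\end{align*}

To see that $Q$ is a linked functional, expand all polynomials and give each integral its own variable. Every row variable $x$ other than $z$ arises in one of two ways. It may be integrated against some $\nu_i^z$, and then it carries a factor $C(x,z)$ because $\omega_i(0)=0$. Or it comes from an occurrence of $D(x')$ for an earlier variable $x'$, and then it carries the factor $C(x',x)$. These factors form a spanning tree on the row variables, of which there are at least two. Expand all other covariance factors by \eqref{eq:cov1}, using new column variables. No factor $A(x,y)$ is repeated, because each $F$ is simple and each occurrence of $L^z(y)$ has its own row variable. So every term is a rational multiple of a linked monomial.

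\smallskip
\emph{Step 2: the upper bound.} Fix $z$. If $a_3b>0$, normalize $\nu_3^z$ and $\mu^z$ to probability measures, and regard $(1+A)/2$ as a bigraphon on their product. This gives
\[
    \hat f(z)\le a_3^hb^hf^*(a),
\]
which also holds if $a_3b=0$. Put $\eta:=\tau-a\ge0$. Since $\rho(\cX)+a_1+\dots+a_4\le\tau$, we have $\rho(\cX)\le a_0+\eta$. So the $5h$ factors of the product $\rho(\cX)a_0^{h-1}(a_1a_2a_3a_4)^h$ have sum at most
\[
    ha+\eta=h\tau-(h-1)\eta\le h\tau(1-\eta/2).
\]
By the AM--GM inequality, this product is at most $(\tau/5)^{5h}(1-\eta/2)$. Further,
\[
    b(1-b)^5\le5^5/6^6,\qquad 0<f^*(a)\le f^*(\tau)+K\eta\le(1+\eta/2)f^*(\tau).
\]
Multiplying these bounds gives $\rho(\cX)I(z)\le\tau^{5h}f^*(\tau)$ for every $z$. Averaging over $\rho/\rho(\cX)$, we obtain $Q(A)\le\tau^rf^*(\tau)$. If $\rho(\cX)=0$, then $Q(A)=0$ and the same bound holds.

\smallskip
\emph{Step 3: the lower bound.} Let $\frac12\le\tau<1$, and let $W$ be any bigraphon. Let $\cX$ consist of five copies $\cX_0,\dots,\cX_4$ of $[0,1]$, each with the uniform measure of mass $\tau/5$. Let $\cY$ consist of six copies $\cY_1,\dots,\cY_6$ of $[0,1]$, each uniform of mass $1/6$. Put
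\begin{gather*}
    R_0=0,\qquad R_1=-R_2=\frac1{2\tau},\qquad R_3=-R_4=2W-1,\\
    \beta_0=0,\qquad\beta_1=\dots=\beta_4=(2\tau)^{-1/2}.
\end{gather*}
For $x\in\cX_i$, let $A(x,\cdot)$ take the following values on $\cY_1,\dots,\cY_6$ respectively:
\[
    R_i(x,\cdot),\quad-R_i(x,\cdot),\quad\alpha_i,\quad-\alpha_i,\quad\beta_i,\quad-\beta_i .
\]
These values lie in $[-1,1]$ because $\tau\ge\frac12$. So $A$ is a centered kernel of mass $\tau$. For $x\in\cX_i$ and $x'\in\cX_j$,
\[
    C(x,x')=\frac13\Big(\int_0^1R_i(x,y)R_j(x',y)\,dy+\alpha_i\alpha_j+\beta_i\beta_j\Big).
\]
Since $\sum_jR_j=0$ and $\sum_j\alpha_j=0$, we get $D=0$ on $\cX_0$ and $D=\frac2{15}$ elsewhere. Hence $\rho$ is the restriction of $\nu$ to $\cX_0$.

Let $z\in\cX_0$. Then $C(x,z)=\alpha_i/12$ for $x\in\cX_i$, so $\nu_i^z$ is the restriction of $\nu$ to $\cX_i$. Thus $a_i=\tau/5$ and $a=\tau$. By \eqref{eq:alpha}, the function $L^z$ equals $\frac15$ on $\cY_1$, equals $-\frac15$ on $\cY_2$, and vanishes elsewhere. So $\mu^z$ is the restriction of $dy$ to $\cY_1$, and $b=\frac16$. On $\cX_3\times\cY_1$ we have $(1+A)/2=W$. Therefore
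\[
    Q(A)=6^{6h}\Big(\frac\tau5\Big)^{5h}\Big(\frac56\Big)^{5h}\Big(\frac16\Big)^hf_\tau(W)=\tau^rf_\tau(W).
\]
Taking the supremum over $W$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Apply Proposition~\ref{prop:realize} to the functional from Proposition~\ref{prop:encode}. For $\frac12\le\tau<1$ the two bounds coincide, and they give \eqref{eq:universal}.
\end{proof}

\section{Undecidable and transcendental rates}\label{sec:examples}

\subsection{Encoding Diophantine equations}

Integers enter through the following inequality, which goes back to Bollob\'as \cite{Bollobas}; see also \cite[Lemma~2.9]{BRW}.

\begin{lemma}\label{lem:bollobas}
Let $(u_i)$ be a finite or infinite probability vector, and put $\xi=\sum u_i^2$ and $\zeta=\sum u_i^3$. For every integer $j\ge1$,
\[
    \zeta-\xi^2\ge\Big(\frac1j-\xi\Big)\Big(\xi-\frac1{j+1}\Big).
\]
\end{lemma}

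\begin{proof}
We must show that $\zeta-(\frac1j+\frac1{j+1})\xi+\frac1{j(j+1)}\ge0$. By approximation, assume that the vector has a fixed finite length. Take a minimizer with as few nonzero entries as possible. When two entries vary with a fixed sum, the expression is affine in their product. If two nonzero entries were different, this affine function would have an interior minimum. It would then be constant, and we could make one entry zero. So the minimizer is uniform on some number $q$ of points, and the expression equals $(\frac1q-\frac1j)(\frac1q-\frac1{j+1})\ge0$.
\end{proof}

For $j\ge1$, put
\[
    s_j:=\frac12+\frac1{4j},\qquad I_j:=\Big(s_j,\ s_j+\frac1{8j^2}\Big).
\]
The closures of these intervals are disjoint, lie in $(\frac12,1)$, and accumulate only at $\frac12$.

\begin{proposition}\label{prop:diophantine}
For every recursively enumerable $E\subseteq\{1,2,\dots\}$, there is a density polynomial $f$ with the following properties.
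\begin{enumerate}[(a)]
    \item $f^*(s)=0$ for all $s\in[0,1]\setminus\bigcup_{j\in E}I_j$.
    \item For each $j\in E$ there is $\gamma_j>0$ such that $f^*(s)\ge\gamma_j(s-s_j)(s_j+\frac1{8j^2}-s)$ on $I_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Davis}, there is an integer polynomial $P$ such that $j_0\in E$ if and only if $P(j_0,j_1,\dots,j_q)=0$ for some positive integers $j_1,\dots,j_q$. Put
\[
    \vartheta(s,\xi):=\Big(s-\frac12-\frac\xi4\Big)\Big(\frac12+\frac\xi4+\frac{\xi^2}8-s\Big).
\]
Then $\vartheta<1$ on $[0,1]^2$, and $\vartheta(s,1/j)>0$ exactly when $s\in I_j$. Define
\[
    G_s(\xi_0,\dots,\xi_q):=(\xi_0\cdots\xi_q)^{2\deg P+3}\Big[\vartheta(s,\xi_0)-P(1/\xi_0,\dots,1/\xi_q)^2\Big].
\]
This is a rational polynomial divisible by every $\xi_i^3$. Hence there is an integer $K$ with $|\partial G_s/\partial\xi_i|\le K\xi_i^2$ whenever $s$ and all $\xi_i$ lie in $[0,1]$. Since $P$ takes integer values, for positive integers $j_0,\dots,j_q$ we have
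\begin{equation}\label{eq:grid}
    G_s(1/j_0,\dots,1/j_q)>0\quad\Longrightarrow\quad j_0\in E\text{ and }s\in I_{j_0}.
\end{equation}

Next we extract the numbers $\xi_i$ from a bigraphon $W$. Let $d(x)=\int W(x,y)\,dy$. Fix distinct rationals $t_0,\dots,t_q\in[\frac14,\frac34]$, and put $w_i(x)=\prod_{i'\ne i}(d(x)-t_{i'})^2$. Let $B_i$ be the self-adjoint Hilbert--Schmidt operator on $L^2(w_i(x)\,dx)$ with kernel
\[
    \int W(x,y)W(x',y)\,dy-d(x)d(x').
\]
For $l=1,2,3$, the trace $p_{i,l}:=\operatorname{tr}B_i^{2l}$ is the integral of a cyclic product of this kernel, so it is a density polynomial in $W$. When all $p_{i,1}$ are positive, put $\xi_i=p_{i,2}/p_{i,1}^2$ and $\zeta_i=p_{i,3}/p_{i,1}^3$, and define
\begin{equation}\label{eq:dioph}
    f_s(W):=(p_{0,1}\cdots p_{q,1})^J\Big[G_s(\xi_0,\dots,\xi_q)-4K\sum_{i=0}^q(\zeta_i-\xi_i^2)\Big].
\end{equation}
Here $J$ is so large that the right side is a polynomial in $s$ and the $p_{i,l}$ that is divisible by every $p_{i,1}$. Thus $f$ is a density polynomial, and it vanishes whenever some $p_{i,1}=0$. Constant bigraphons show that $f^*\ge0$.

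To prove (a), suppose that $s\in[0,1]$ and $f_s(W)>0$. Then all $p_{i,1}>0$. Lemma~\ref{lem:bollobas} applies to $(\xi_i,\zeta_i)$, with the normalized squared eigenvalues of $B_i$ as the probability vector. Choose $j$ with $\xi_i\in[\frac1{j+1},\frac1j]$, and let $\xi_i'$ be the nearer endpoint. Then
\[
    \zeta_i-\xi_i^2\ge\frac{|\xi_i-\xi_i'|}{2j(j+1)}\ge\frac{|\xi_i-\xi_i'|}{4j^2}.
\]
Moving $\xi_i$ to $\xi_i'$ changes $G_s$ by at most $K|\xi_i-\xi_i'|/j^2\le4K(\zeta_i-\xi_i^2)$. So the bracket in \eqref{eq:dioph} is at most $G_s(\xi_0',\dots,\xi_q')$. Now \eqref{eq:grid} gives $s\in\bigcup_{j\in E}I_j$.

To prove (b), let $P(j_0,\dots,j_q)=0$. Divide $[0,1]$ into $q+1$ equal classes, and divide class $i$ into $j_i$ equal parts. To the parts assign independent functions $\sigma:[0,1]\to\{\pm1\}$ of mean zero. For $x$ in a part of class $i$ with function $\sigma$, let $W(x,y)=t_i+\sigma(y)/4$. Then $w_i$ is a positive constant on class $i$ and zero elsewhere. The kernel of $B_i$ equals $\frac1{16}$ within a part and $0$ between parts. So $B_i$ has exactly $j_i$ nonzero eigenvalues, all equal, and $\xi_i=1/j_i$ and $\zeta_i=\xi_i^2$. Hence $f_s(W)$ is a positive constant times $\vartheta(s,1/j_0)$.
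\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undecidable}]
Apply Theorem~\ref{thm:universal} to the density polynomial of Proposition~\ref{prop:diophantine}. Write
\[
    \theta(\tau):=\frac{\lambda\tau}{1-\tau},\qquad\delta(\tau):=\frac{1+\varepsilon M\tau^r}{(1-\tau)^k}-1 .
\]
Both are rational functions over $\mathbb{Q}$. On $[\frac12,1)$ they are positive and have positive derivatives. Equation \eqref{eq:universal} becomes
\begin{equation}\label{eq:compare}
    \Lambda_H(\theta(\tau))=1+\delta(\tau)+\frac{\varepsilon\tau^r}{(1-\tau)^k}\,f^*(\tau).
\end{equation}
Let $s_j'$ be the midpoint of $I_j$, and set $\delta_j=\delta(s_j)$, $\delta_j'=\delta(s_j')$, and $\theta_j=\theta(s_j')$. Then $\delta_j$ strictly decreases to $\delta(\frac12)>0$. Since $H$ is irregular, $c(H,\cdot)$ is the inverse function of $\Lambda_H-1$.

If $j\notin E$, then $f^*$ vanishes on a neighborhood of the closure of $I_j$. There $c(H,\delta(\tau))=\theta(\tau)$, which gives both claims for this $j$.

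If $j\in E$, then $f^*(s_j')>0$. So $\Lambda_H(\theta_j)>1+\delta_j'$, and $c(H,\delta_j')<\theta_j$. Moreover, $f^*$ vanishes at $s_j$ and just to its left, and it grows at least linearly to its right. By \eqref{eq:compare}, the convex function $\Lambda_H$ has different positive one-sided derivatives at $\theta(s_j)$. The same is then true of $c(H,\cdot)$ at $\delta_j$.
\end{proof}

\subsection{A transcendental value}

The next example has an optimizer whose rows are nested sets. Such threshold structures also appear in the work of Lov\'asz and Szegedy \cite{LS} on finite forcibility.

\begin{proposition}\label{prop:log}
There is a density polynomial $f$, not depending on $s$, with $f^*=\log2-\frac58$.
\end{proposition}

\begin{proof}
For a bigraphon $W$ and points $x,x'$, write $d=\int W(x,y)\,dy$, $d'=\int W(x',y)\,dy$, and $w=\int W(x,y)W(x',y)\,dy$. Define
\begin{align*}
    B(x,x')&:=\int_0^w(1+t)(d-t)(d'-t)\,dt+2(d-w)(d'-w),\\
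    f(W)&:=\int_0^1\!\!\int_0^d(1-t)(d-t)\,dt\,dx-\iint B(x,x')\,dx\,dx'.
\end{align*}
The integrals in $t$ are rational polynomials in $d,d',w$, so $f$ is a density polynomial.

We have $w\le\min(d,d')$. On the interval between these two numbers, $(1+t)(d-t)(d'-t)\le2(d-w)(d'-w)$. Hence
\[
    B(x,x')\ge\int_0^1(1+t)(d-t)_+(d'-t)_+\,dt,
\]
with equality if $w=\min(d,d')$. Put $\Phi(t)=\int(d-t)_+\,dx$. Then
\[
    f(W)\le\int_0^1\big[(1-t)\Phi(t)-(1+t)\Phi(t)^2\big]\,dt\le\int_0^1\frac{(1-t)^2}{4(1+t)}\,dt=\log2-\frac58 .
\]

Now take $W(x,y)=\mathbf{1}\{x\le(1+y)^{-2}\}$. Its rows are nested intervals, so the first inequality is an equality. For $u<1$, the set of $x$ with $d>u$ has measure $(1+u)^{-2}$. Thus $\Phi(t)=\int_t^1(1+u)^{-2}\,du=\frac{1-t}{2(1+t)}$, and the second inequality is an equality too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transcendental}]
Apply Theorem~\ref{thm:universal} to this $f$, and put $\delta_0=\Lambda_H(\lambda)-1$. For $\delta\ge\delta_0$ we have $c(H,\delta)=\lambda\tau/(1-\tau)$ for some $\tau\in[\frac12,1)$, and
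\[
    (1+\delta)(1-\tau)^k=1+\varepsilon\tau^r\big(M+\log2-\tfrac58\big).
\]
If $\delta$ and $c(H,\delta)$ were both algebraic, then so would be $\tau$ and $\log2$. This contradicts the Hermite--Lindemann theorem.

When $\cX$ and $\cY$ have at most $q$ points, $|U|$ and $P_H(U)$ are integer polynomials in finitely many masses and values, which obey linear constraints. By the Tarski--Seidenberg theorem, the infimum in the statement is algebraic whenever $\delta$ is. It is at least $c(H,\delta)$ by the definition of $\Lambda_H$, so it is strictly larger.
\end{proof}

\subsection{Comparison with the undirected and directed models}

\begin{remark}\label{rmk:compare}
Let $H$ be any graph built in Proposition~\ref{prop:realize}. Its vertices of maximum degree induce $k$ disjoint tournaments of size $N$. For the underlying graph of $H$ in $G(n,p)$, equation \eqref{eq:undirected} reads $(1+N\theta)^k=1+\delta$, so the constant is
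\[
    \theta=\frac{(1+\delta)^{1/k}-1}{N}.
\]

In $D(n,p)$, the two bounds of Park \cite{Park} on the variational problem both equal $2\theta$. To see this, note that each vertex of $S\in\cS_H$ has a private in-neighbor and a private out-neighbor. In her notation this gives $a_S=b_S=|S|$ and $g_H=(1+N(x_1\wedge x_2)y_1y_2)^k$. Subject to $g_H=1+\delta$, the cost $x_1y_1+x_2y_2$ is minimized at $x_1=x_2=\theta$ and $y_1=y_2=1$, where her upper and lower bounds agree.

So in both models the constant depends only on $k$, $N$, and $\delta$. With $2$-cycles, a hub can take $U^+=U^-=1$ and serve all types of vertices at once. Without them it must choose between the two directions, and the best choice solves the extremal problem encoded in the types.
\end{remark}

\end{document}
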